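# Exact Minimax Asymptotics for Surveillance with Structured Bandits and Abrupt Changes

Claude

*Autonomous unpublished manuscript*

Abstract— **A robot monitors $N$ regions. Their mean rewards form a feature map from a known family, and the map is replaced at most $\zeta$ times in $T$ steps. We determine, to first order, the minimax value of the number of suboptimal selections plus the distance traveled. The result holds for Gaussian rewards and every family in which the best region leads by a fixed gap, as $\zeta$ and $T/\zeta$ grow. Exactly two behaviors occur. If a change of the best region can always be seen from the old best region, the value is asymptotic to $\gamma\zeta\log(T/\zeta)$, where $\gamma$ is the maximum cycle mean of an explicit graph. Otherwise it is asymptotic to $2\sqrt{v\zeta T}$, where $v$ is the limiting value of a patrol game involving neither $T$ nor $\zeta$. A single sequential testing problem determines $\sqrt v$ within a factor of two.**

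## I. Introduction

A surveillance robot that has located an event must decide how often to look elsewhere. The answer depends on the phenomenon. When a heat source moves, its old location cools, and the robot can wait until this happens. When a stronger source appears far away, the local readings may stay the same, and the robot has to patrol.

Srivastava, Reverdy and Leonard [1] modeled such missions as Gaussian multiarmed bandit (MAB) problems with change points. Regions are arms, and each event determines a *feature map* of mean rewards. Their main theorem bounds the number of suboptimal selections of the SW-UCL algorithm. For $N$ arms, unit variance, gaps at least $\Delta$ and $\zeta$ changes, it gives $O(N(1+\Delta^{-2})\sqrt{\zeta T\log T})$ selections in total. Spatial structure and costly travel motivate their algorithms, but the theorem assumes an uncorrelated prior and does not count travel.

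For unstructured arms, Garivier and Moulines [2] analyzed sliding windows and proved a $\sqrt T$ lower bound. Regret $\tilde O(\sqrt{N\zeta T})$ is attainable for bounded rewards [3], even when $\zeta$ is unknown [4–6], and Zhang [7] recently obtained this adaptivity against oblivious adversaries. The reductions in [5, 8] cover several structured models, up to logarithmic factors. For a known finite family of reward models, the setting closest to ours, Hong et al. [9] prove gap-free bounds that grow as $T^{2/3}$. Logarithmic regret per change is known when well-separated changes affect all arms [10] and when rewards only decrease [11]. In stationary problems, Graves and Lai [12] found the optimal leading constant for general structures, using alternatives that cannot be distinguished by playing the best arm. We know of no earlier determination of the leading constant for general structures with change points.

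In this paper, we replace the upper bound of [1] by an asymptotic equality for the minimax loss. It holds for any family of feature maps with a gap, finite or infinite, bounded or not. It includes travel, and the change points need not be separated. In Section III, we treat families in which changes are visible and find the constant of the rate $\zeta\log(T/\zeta)$. In Section IV, we treat all other families and characterize the constant of the rate $\sqrt{\zeta T}$. That constant is a limit of game values, for which we have no general closed form, so in Section V we give two-sided estimates. In Section VI, we apply the results to the unstructured model and the grid example of [1].

Several of our tools are classical. We use the CUSUM statistic [13, 14], Lai's change-of-measure bound on detection delay [15], tests of power one [16], and the potential and vanishing-discount methods of average-cost control [18]. Hiding a change in a poorly explored window is the idea behind the lower bound in [2]. Intermittent checks of inferior arms appear in [4], sequential tests separated by idle periods in [17], and randomized periodic patrols in [19].

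## II. Preliminaries

In this section we state the problem and describe the sampling routines used later.

### A. The structured Gaussian MAB problem with change points

Let $\mathcal M\subset\mathbb R^N$ be a known family of maps. Each $m\in\mathcal M$ has a best arm $a(m)$, with $m_{a(m)}\ge m_i+\Delta$ for all $i\ne a(m)$, where $\Delta>0$. We assume that $a(\cdot)$ is not constant. Let $\|\cdot\|$ be the maximum norm. If $a=a(m)$ differs from $a'=a(m')$, then $(m'_{a'}-m_{a'})-(m'_a-m_a)\ge2\Delta$. Hence
$$\|m'-m\|\ge\Delta,\qquad\text{and}\qquad |m'_a-m_a|\le\Delta\ \Rightarrow\ m'_{a'}-m_{a'}\ge\Delta. \tag{1}$$

An environment is a deterministic sequence $m^1,\dots,m^T\in\mathcal M$ with $m^{t+1}\neq m^t$ for at most $\zeta$ values of $t$. At time $t$, a possibly randomized policy selects arm $i_t$ and observes $m^t_{i_t}$ plus independent $\mathcal N(0,1)$ noise. Any other known variance reduces to this case by scaling.

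Travel is charged by a pseudometric $d$ on the arms, with maximum value $\bar d$. The minimax loss is
$$R(T,\zeta)=\inf_{\text{policies}}\ \sup_{\text{environments}}\ \mathbb E\sum_{t=1}^T\big[\mathbf 1(i_t\ne a(m^t))+d(i_{t-1},i_t)\big],$$
where $i_0=i_1$. For $d=0$, the expectation is the sum over arms of the quantities $\mathbb E[n_i^T]$ bounded in [1, Theorem 1].

Put $X=T/\zeta$. Unless stated otherwise, limits are taken as $\zeta\to\infty$ and $X\to\infty$, at arbitrary relative rates, with $\mathcal M$ and $d$ fixed. Our algorithms use $X$, as SW-UCL does. Unlike SW-UCL, they also use $\mathcal M$, and hence $\Delta$.

Define the *visibility*
$$\delta=\inf\{|m'_{a(m)}-m_{a(m)}| : m,m'\in\mathcal M,\ a(m')\ne a(m)\}.$$
We say that changes are *visible* if $\delta>0$, and that they can be *hidden* if $\delta=0$.

### B. Blocks, sweeps and audits

A *block* consists of $b$ consecutive pulls of one arm. Given a tolerance $\rho$, a block is *noisy* if its average noise exceeds $\rho$ in absolute value. Given the past, this has probability at most $\beta=e^{-b\rho^2/2}$. A *sweep* consists of one block on each arm and returns the vector of averages. To ensure measurability, estimates are chosen from a fixed countable dense subset $\mathcal M_0\subset\mathcal M$.

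An *audit* of $m$ on a set $A$ of arms has parameters $g>0$ and $\alpha\in(0,1/2]$. In each round it pulls each arm of $A$ exactly $n_0=\lceil32g^{-2}\log(2|A|/\alpha)\rceil$ times. It stops after the first round at which all its cumulative sample means are within $g/2$ of $m$.

*Lemma 1 (**Audits**):* If the true map is $m'$, the following statements hold:

(i) if $\max_{i\in A}|m'_i-m_i|\le g/4$, the audit survives $r$ rounds with probability at most $\alpha^r$;

(ii) if $\max_{i\in A}|m'_i-m_i|\ge g$, it ever stops with probability at most $\alpha$.

*Proof:* By the Gaussian tail bound, the two probabilities are at most $2|A|e^{-rn_0g^2/32}\le\alpha^r$ and $\sum_{r\ge1}e^{-rn_0g^2/8}\le\alpha$, respectively. ■

## III. Structured MAB Problem with Visible Changes: A CUSUM Approach

We first suppose that $\delta>0$. Give each ordered pair of maps the weight
$$w(m,m')=\frac{2}{(m'_{a(m)}-m_{a(m)})^2}\quad\text{if }a(m')\ne a(m),$$
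and weight zero otherwise. Let $\gamma$ be the supremum of the mean edge weight over finite directed cycles in $\mathcal M$. The bound $w\le 2\delta^{-2}$ and the cycles of length two show that $\delta^{-2}\le\gamma\le2\delta^{-2}$.

### A. The watch algorithm

Let $h=\log X$, $b=\lceil h^{1/2}\rceil$ and $\rho=h^{-1/8}$, so that $\beta\to0$. The algorithm works in epochs. In each epoch it:

(i) makes two sweeps and picks $\hat m\in\mathcal M_0$ within $2\rho$ of both results, ending the epoch if no such map exists;

(ii) sets $S=0$ and *watches* the arm $a=a(\hat m)$ by playing it in blocks;

(iii) after a block with average $y$, updates $S\leftarrow(S+Z)_+$, where
$$Z=\tfrac b2\big(|y-\hat m_a|-4\rho\big)_+^2-1;$$

(iv) ends the epoch when $S\ge h$.

### B. Regret analysis of the watch algorithm

*Theorem 1 (**Minimax loss with visible changes**):* If $\delta>0$, the following statements hold:

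(i) the expected loss of the watch algorithm is at most $(\gamma+o(1))\zeta\log(T/\zeta)$, uniformly over environments;

(ii) $R(T,\zeta)=(\gamma+o(1))\,\zeta\log(T/\zeta)$.

*Proof:* We count the epochs, bound the detection delays, and then charge the delays to changes.

*Number of epochs.* Consider an epoch in which the map has so far been a constant $m$ and the sweeps had no noisy block. Then $\hat m$ exists and $\|\hat m-m\|\le3\rho$. In a further block under $m$, we have $Z+1\le(|G|-z)_+^2/2$, where $G$ is standard normal and $z=\rho\sqrt b\ge1$. Direct integration gives
$$\mathbb E e^Z\le e^{-1}\big(1+e^{-z^2/2}/z\big)\le1.$$
By the maximal inequality for nonnegative supermartingales, the partial sums of such terms, started at a given block, reach $h$ with probability at most $e^{-h}$. Thus at most $Te^{-h}=\zeta$ epochs end in this way, in expectation. Every other epoch contains a change, has a noisy sweep, or is the last. The number $K$ of epochs therefore satisfies $\mathbb EK\le1+2\zeta+2N\beta\,\mathbb EK$, so $\mathbb EK=O(\zeta)$. All sweeps and travel cost $O(b\zeta)$ in expectation.

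*Delays.* A *run* is a maximal interval of watch steps of one epoch on which $a(m^t)\ne a$. There are at most $\zeta+K$ runs. For a run $I$, let $w_I=\max_{t\in I}w(\hat m,m^t)\le2\gamma$, and let $B_I$ be the number of blocks contained in $I$. Then $|I|\le b(B_I+2)$.

Call one of these blocks *good* if it is not the last of them, contains no change, and is not noisy. A good block has $Z+1\ge(1-5\rho/\delta)^2b/w_I$. Every block has $Z\ge-1$, and the sum of $Z$ over the blocks of $I$ other than the last is less than $h$. Hence
$$(1-5\rho/\delta)^2\,b\cdot\#\{\text{good blocks in }I\}\le w_I(h+B_I).$$
Whether a block is contained in a run is determined before the block starts. So the expected total number of blocks in runs that are not good is at most $\beta\,\mathbb E\sum_IB_I+O(\zeta)$. Summing over runs and using $b\to\infty$, we obtain
$$\mathbb E\sum_I|I|\le(1+o(1))\,h\,\mathbb E\sum_Iw_I+O(b\zeta). \tag{2}$$

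*Charging.* Let $\varphi(m)$ be the supremum of $\sum(w-\gamma)$ along finite paths from $m$, including the empty path. Closing a path into a cycle shows that $0\le\varphi\le\gamma$. Prepending an edge to a path shows that
$$w(m,m')\le\gamma+\varphi(m)-\varphi(m'). \tag{3}$$
For an epoch, let $m^-$ be its first map, and let $m^+$ be the first map of the next epoch, or $m^T$ if there is none. Let $j$ be the number of changes between these two times. We claim that, if its sweeps have no noisy block, its runs satisfy
$$\sum_I w_I\le\gamma j+\varphi(m^-)-\varphi(m^+)+O(\rho). \tag{4}$$
The right side is nonnegative, so assume there are $r\ge1$ runs. Let $m'$ attain $w_I$ in the last run. There are two cases.

- The sweeps contain at most one change. Then one sweep is made under a constant map $m$ with $\|m-\hat m\|\le3\rho$. By (1), $a(m)=a$, and so $w(\hat m,m')\le w(m,m')+12\rho/\delta^3$. By (3), the sum is at most $(2r-1)\gamma+\varphi(m)-\varphi(m')+O(\rho)$. At least $2r-1$ changes occur between that sweep and $m'$. If $m\ne m^-$, an earlier change pays for replacing $\varphi(m)$ by $\varphi(m^-)$.
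- The sweeps contain at least two changes. Then at least $2r$ changes precede $m'$. By (3), the sum is at most $2r\gamma-\varphi(m')\le2r\gamma+\varphi(m^-)-\varphi(m')$.

In both cases, if $m'\ne m^+$, a later change pays for replacing $\varphi(m')$ by $\varphi(m^+)$. This proves (4). If a sweep is noisy, (4) holds with an extra $3\gamma$, because $j\ge2(r-1)$.

The potentials telescope over epochs, so $\mathbb E\sum_Iw_I\le\gamma\zeta+\gamma+O(\rho+\beta)\zeta$. Together with (2), this proves (i).

*Lower bound.* Fix a policy, a finite cycle and $\varepsilon\in(0,1)$. We use $\zeta$ consecutive stretches of length $\lfloor X\rfloor$ and traverse one edge $(m,m')$ of the cycle in each. Suppose that the environment before a stretch has been fixed, and write $w=w(m,m')$.

If keeping $m$ throughout the stretch causes expected loss at least $wh$, we do so and change at its end. Otherwise, split the stretch into windows of length $n=\lfloor(1-\varepsilon)wh\rfloor$. For some window, the event $A$ that an arm other than $a(m)$ is pulled in it has probability $\mathbb P(A)=O(h^2e^{-h})$ under $m$. Change to $m'$ at the start of this window, and call the new law $\mathbb P'$.

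Until the policy leaves $a(m)$, the log-likelihood ratio under $\mathbb P'$ is a Gaussian random walk with drift $1/w$ and step variance $2/w$. By Kolmogorov's inequality, this walk stays below $(1-\varepsilon/2)h$ for $n$ steps with probability $1-o(1)$. Changing measure at the first departure gives
$$\mathbb P'(A)\le e^{(1-\varepsilon/2)h}\,\mathbb P(A)+o(1)=o(1).$$
In either case the stretch costs at least $(1-\varepsilon-o(1))wh$, whatever happens later. Summing over stretches, taking the supremum over cycles and letting $\varepsilon\to0$ proves (ii). ■

The constant is a cycle mean because the environment must also spend changes to return to maps from which detection is slow. Travel does not affect it.

## IV. Structured MAB Problem with Hidden Changes: A Patrol Approach

When $\delta=0$, the robot must make trips away from its preferred arm. We will see that the relevant delays have order $\sqrt X$, and on this scale a trip takes no time. This leads to the following game.

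### A. The patrol game

Fix an integer $\ell\ge2$ and $\eta\in(0,\Delta)$. The game has $n=\ell^2$ slots, each of duration $1/\ell$. Let $m\in\mathcal M$ and $a=a(m)$.

A *patrol* $\pi$ for $m$ is a randomized adaptive rule that makes one *trip* in each slot. A trip is a possibly empty sequence of pulls of arms other than $a$. Its cost is the number of pulls plus the length of the corresponding closed walk from $a$. At its $\ell^3$-th pull overall, the patrol *rings* and makes no further pulls. We require the expected total cost under $m$ to be at most $\ell$. In particular, a patrol rings under $m$ with probability at most $\ell^{-2}$.

A *raid* is a sequence $\omega=(\omega^1,\dots,\omega^{n+1})$ in $\mathcal M$, with $\omega^0=m$. Rewards in slot $s$ have means $\omega^s$. The size of the raid is
$$j(\omega)=\max\big\{1,\ \#\{1\le s\le n+1:\|\omega^s-\omega^{s-1}\|>\eta\}\big\}.$$
Slot $s\le n$ is *exposed* if all of the following hold:

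- $a(\omega^s)\ne a$;
- $|\omega^r_a-m_a|\le\eta$ for all $r\le s$;
- the patrol has not rung by the end of trip $s$.

Let $e(\pi,\omega)\in[0,\ell]$ be the expected number of exposed slots divided by $\ell$.

Define $v(\ell,\eta)$ as the infimum of those $u\ge0$ for which there are a bounded $\varphi:\mathcal M\to\mathbb R$ and patrols $\pi_m$ with
$$e(\pi_m,\omega)\le u\,j(\omega)+\varphi(m)-\varphi(\omega^{n+1})\quad\text{for all }m,\omega. \tag{5}$$
This is the analogue of (3). Raids that move only in their last coordinate show that $\sup\varphi-\inf\varphi\le u$. Since $v(\ell,\eta)\le\ell$ is nondecreasing in $\eta$, we may set
$$v(\ell)=\lim_{\eta\downarrow0}v(\ell,\eta).$$

*Lemma 2 (**A potential for the environment**):* If $0\le u<v(\ell,\eta)$, there is a function $\varphi$ with $\sup\varphi-\inf\varphi\le\ell$ such that, for every $m$ and every patrol $\pi$ for $m$, some raid satisfies
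$$e(\pi,\omega)\ge u\,j(\omega)+\varphi(m)-\varphi(\omega^{n+1}).$$

*Proof:* For bounded $\varphi$, let
$$\mathcal B\varphi(m)=\inf_\pi\sup_\omega\big[e(\pi,\omega)-uj(\omega)+\varphi(\omega^{n+1})\big].$$
This operator is nonexpansive, and $\sup\varphi-u\le\mathcal B\varphi\le\sup\varphi-u+\ell$. Choose $q\in(0,1)$ with $u+(1-q)\ell<v(\ell,\eta)$. The contraction $q\mathcal B$ has a fixed point $\varphi$. Its oscillation is at most $\ell$, and that of $\mathcal B\varphi-\varphi=(1-q)\mathcal B\varphi$ is at most $(1-q)\ell$.

If $\mathcal B\varphi\le\varphi$ at some point, then $\mathcal B\varphi\le\varphi+(1-q)\ell$ everywhere. Since $j\ge1$, (5) would then be feasible for every number above $u+(1-q)\ell$, a contradiction. Thus $\mathcal B\varphi>\varphi$ everywhere, which gives the claim. ■

### B. The patrol algorithm

A patrol can be disturbed by changes that are too small to be detected cheaply. To handle them, we randomize over several games whose ranges of troublesome sizes are disjoint.

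Fix $u>\liminf_\ell v(\ell)$ and $\varepsilon\in(0,1)$. This lower limit is finite by Theorem 3(i), whose proof uses only the definition of the game. Let $K=\lceil1/\varepsilon\rceil$. Choose successively $(\ell_k,\eta_k)$, $k\le K$, such that $v(\ell_k,\eta_k)<u$ and, with $g_k=\ell_k^{-1/3}$,
$$\Delta>g_1>\eta_1>g_2>\eta_2>\dots>g_K>\eta_K.$$
For each $k$, fix patrols and a potential $\varphi_k$ satisfying (5).

At scale $k$, audits use all arms, $g=g_k$ and $\alpha=\ell_k^{-3}$. In the situation of Lemma 1(i), their expected cost, including travel, is $O(\ell_k^{2/3}\log\ell_k)$. We take $\ell_1\ge4/\varepsilon$ so large that this is at most $\varepsilon\ell_k/3$ for all $k$. None of these choices depends on $T$ or $\zeta$.

Let $Q=\prod_k\ell_k$. Choose a multiple $\tau$ of $Q$ with $\tau\sim\sqrt{X/u}$, and a multiple $F$ of $\tau Q$ with $F\sim X^{2/3}$. Let $b=\lceil\log^4X\rceil$ and $\rho=b^{-1/4}$. Then $\beta$ decays faster than any power of $X$.

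The algorithm first plays a fixed arm for $U$ steps, with $U$ uniform on $\{0,\dots,\tau-1\}$. It then works in frames of length $F$. In each frame it:

(i) draws $k$ uniformly, sets $\ell=\ell_k$, and cuts the frame into *periods* of $\tau\ell$ steps, each consisting of $\ell^2$ slots of $\tau/\ell$ steps;

(ii) opens the first slot with a sweep, picks $\hat m\in\mathcal M_0$ whose distance to the result is within $\rho$ of the infimum over $\mathcal M$, and sets $a=a(\hat m)$;

(iii) in each slot, performs these actions in order:

- plays one block on $a$, and raises an *alert* if its average differs from $\hat m_a$ by more than $\eta_k/2$;
- makes the trip prescribed by $\pi_{\hat m}$, which is restarted in each period;
- audits $\hat m$ if the patrol has rung in this period or the slot is the last of the period, and raises an alert if the audit survives $b$ rounds;
- *rests* on $a$ until the slot ends;

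(iv) after an alert, abandons (iii) and, until the frame ends, alternates between a sweep and $\lceil X^{1/3}\rceil$ pulls of the best arm of that sweep.

### C. Regret analysis of the patrol algorithm

*Theorem 2 (**Minimax loss with hidden changes**):* The following statements hold:

(i) uniformly over environments, the expected loss of the patrol algorithm is at most
$$\Big(2\sqrt u+\varepsilon\,\frac{3u+2}{\sqrt u}+o(1)\Big)\sqrt{\zeta T};$$

(ii) for every $\ell$ with $\ell':=\ell-2-3\bar d>0$,
$$R(T,\zeta)\ge\Big(2\sqrt{v(\ell)\,\ell'/\ell}-o(1)\Big)\sqrt{\zeta T};$$

(iii) the limit $v=\lim_{\ell\to\infty}v(\ell)$ exists, and
$$R(T,\zeta)=\big(2\sqrt v+o(1)\big)\sqrt{\zeta T}.$$

Theorem 3 will show that $v\ge1/4$ whenever $\delta=0$.

*Proof:* We begin with (i). Extend the environment as a constant beyond $T$. Call an expected loss *negligible* if it is $o(\zeta\tau)=o(\sqrt{\zeta T})$. The first $U$ steps are negligible.

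*Exceptional frames.* The part of a slot before the rest is its *active part*. It lasts at most $cb$ steps, for a constant $c$. At all scales, slots start on one lattice of spacing $\tau/Q$, shifted by $U$. A given change falls within $cb$ steps after a lattice point with probability $O(b/\tau)$. Frames containing such a change cost $O(\zeta Fb/\tau)$ in expectation, which is negligible. We now condition on $U$ and consider the other frames, in which the map is constant during each active part.

A frame contains a noisy block with probability at most $F\beta$, so the loss on this event is also negligible. If the first sweep is not noisy, $\hat m$ is within $3\rho$ of the first map of the frame.

*Frames without a change.* By Lemma 1(i), an alert has probability at most $F(\beta+2^{-b})$, and its contribution is negligible. A patrol makes at most $\ell^3$ pulls. Hence its laws under the true map and under $\hat m$ differ by $O(\rho\ell^{3/2})=o(1)$ in total variation. In one period, the trips therefore cost at most $\ell+o(1)$ in expectation, and the expected number of audits is at most $1+\ell^2(\ell^{-2}+o(1))$. So a period costs at most $(1+\varepsilon)\ell$. The first sweeps cost $O(b(T/F+1))$ in total. Up to negligible terms, these frames cost at most
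$$(1+\varepsilon)T/\tau. \tag{6}$$

*Frames with a change.* There are at most $\zeta$ of them. In each, the active parts cost $O(bF/\tau)$. If no block is noisy, step (iv) costs $O(bFX^{-1/3})$, plus $O(X^{1/3})$ for each change. All of this is negligible. Rests that contain a change cost at most $\zeta\tau/\ell_1\le\varepsilon\zeta\tau$ in total. It remains to bound the *bad rests*, those in slots whose first map has a best arm other than $a$.

For a period, let $\omega^1,\dots,\omega^n$ be the first maps of its slots, and put $m^+=\omega^n$. Let $m^-$ be the first map of the preceding slot. For the first period of a frame, let $m^-=\omega^1$ instead. Let $j$ count the changes between the times of $m^-$ and $m^+$. Call the period:

- *near* if $\|m^--\hat m\|\le\eta_k$;
- *critical* if $\eta_k<\|m^--\hat m\|<g_k$;
- *far* if $\|m^--\hat m\|\ge g_k$.

An audit *misses* if it stops although the true map is at distance at least $g_k$ from $\hat m$. The first such audit that does not miss raises an alert. By Lemma 1(ii), the expected number of misses in a frame is at most $2\ell^{-3}$. Any rest in a far period requires a miss at the end of the preceding period. By (1), a bad rest after the patrol has rung requires a miss in the same slot. Each miss accounts for at most $2\tau\ell$ such steps. These rests therefore cost at most $4\tau/\ell^2\le\varepsilon\tau$ per frame.

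If no block is noisy, a deviation $|\omega^s_a-\hat m_a|>\eta_k$ raises an alert. So every remaining bad rest belongs to an exposed slot of a near or critical period. In such a period their expected total length is at most $\tau e(\pi_{\hat m},\omega)$. Define
$$\psi_k(m)=\sup\{\varphi_k(m'):m'\in\mathcal M,\ \|m'-m\|\le\eta_k\},$$
$$G=uj+\psi_k(m^-)-\psi_k(m^+).$$
Since $\psi_k$ has oscillation at most $u$, an expression of this form is nonnegative for any time interval.

If $j=0$, no slot of a near or critical period is exposed. If $j\ge1$, apply (5) and optimize over $\omega^{n+1}$ within $\eta_k$ of $m^+$. In a near period, $j(\omega)\le j$ and $\varphi_k(\hat m)\le\psi_k(m^-)$, so $e(\pi_{\hat m},\omega)\le G$. In a critical period, $j(\omega)\le j+1$ and $\varphi_k(\hat m)\le\psi_k(m^-)+u$, so $e(\pi_{\hat m},\omega)\le G+2u$.

Charge the extra $2u$ to the first of the $j$ changes. The map just before that change is $m^-$. Given $\hat m$, the distance of any fixed map from $\hat m$ lies in $(\eta_k,g_k)$ for at most one $k$. As $k$ is independent of $\hat m$, the expected charge per change is at most $2u/K\le2u\varepsilon$.

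Within a frame, the terms $G$ sum to at most $uJ+\psi_k(m^{\rm first})-\psi_k(m^{\rm next})$. Here $m^{\rm first}$ and $m^{\rm next}$ are the first maps of this frame and the next, and $J$ counts the changes between them. Averaging over $k$ replaces $\psi_k$ by $K^{-1}\sum_k\psi_k$. After adding the same nonnegative expression for all other frames, the sum telescopes to at most $u(\zeta+1)$.

Thus, up to negligible terms, frames with a change cost at most $(u+2u\varepsilon+2\varepsilon)\zeta\tau$. Adding (6) and substituting $\tau\sim\sqrt{X/u}$ proves (i).

We turn to (ii). We may assume $v(\ell)>0$. Fix a policy and numbers $0<2\varepsilon<u<v(\ell)$. Take $\varphi$ from Lemma 2 with $\eta=T^{-3}$, and put
$$\theta=(u-2\varepsilon)/X,\qquad L_{\max}=\lceil2\ell/\sqrt\theta\rceil.$$
We build a random sequence of maps, one window at a time, from an arbitrary initial map. The construction uses the description of the policy, but it is independent of the actual rewards and of the policy's random choices.

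*Choice of a window.* Suppose that a prefix has been built and the current map is $m$, with $a=a(m)$. Consider continuing with $m$. Let $L$ be the first length at which the expected loss after the prefix reaches $\ell'$, capped at $L_{\max}$. The expected loss $\Lambda$ in this window is at most $\ell'+1+\bar d$. If $L\le\ell'/(2\sqrt\theta)$, keep $m$. The window then costs at least $\ell'\ge2L\sqrt\theta$.

*Extraction of a patrol.* Otherwise $L=\Theta(\sqrt X)$. Cut the window into $n=\ell^2$ slots of length $L/n+O(\sqrt L)$. The expected number of pulls outside $a$ is at most $\ell$. We can therefore place the internal boundaries so that, at the last step before each, the policy is away from $a$ with probability $O(\ell/\sqrt L)$.

Define a patrol $\pi$ as follows. It simulates the policy on the prefix with artificial rewards. It then runs the policy through the window, supplying artificial $\mathcal N(m_a,1)$ rewards for arm $a$ and making the other pulls itself, until it rings. By the triangle inequality, closing its trips adds at most $2\bar d$ at the two ends of the window together, and $o(1)$ in expectation at the internal boundaries. Its expected cost under $m$ is thus at most $\Lambda+2\bar d+o(1)\le\ell$, as required.

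Lemma 2 gives a raid with
$$W:=uj(\omega)+\varphi(m)-\varphi(\omega^{n+1})\le e(\pi,\omega)\le\ell.$$
Execute this raid with probability $p=\theta L/W=o(1)$ if $W\ge\varepsilon$, and with probability one if $W<\varepsilon$. Executing it means using $\omega^s$ in slot $s$ and making $\omega^{n+1}$ the current map. Otherwise keep $m$.

Let $J$ be the total size of the executed raids. Stop the construction, and keep the map constant, once $J>\zeta-n-1$ or fewer than $L_{\max}$ steps remain. Then $J\le\zeta$ always.

*Loss in a window.* Let $W\ge\varepsilon$, and suppose that the raid is executed. Up to the end of any slot that can be exposed, the real and simulated histories differ by at most $\eta\sqrt L$ in total variation. In an exposed slot, all but $\ell^3$ selections are suboptimal. So the raid causes expected loss at least $(1-o(1))LW/\ell$. The conditional expected loss of the window is therefore at least
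$$(1-o(1))\big(\Lambda+\theta L^2/\ell\big)\ge(1-o(1))\,2L\sqrt{\theta\ell'/\ell}. \tag{7}$$
If $\Lambda\ge\ell'$, the inequality is the arithmetic–geometric mean inequality. Otherwise $L=L_{\max}$, and the second term suffices. All error terms are uniform in the policy, the prefix and the raid.

*Budget.* Let $Y$ be the sum of $W$ over executed raids with $W\ge\varepsilon$. Telescoping the potentials gives $(u-\varepsilon)J\le Y+\ell$. The conditional means of the increments of $Y$ sum to at most $\theta T=(u-2\varepsilon)\zeta$. Their conditional variances sum to at most $\ell\theta T$. By Chebyshev's inequality, $\mathbb P(J>\zeta-n-1)=O(1/\zeta)$.

Windows with $W<\varepsilon$ occupy at most $\zeta L_{\max}=o(T)$ steps. Hence the other windows have expected total length $(1-o(1))T$. Each of them costs at least the right side of (7), so the expected loss is at least $(2-o(1))T\sqrt{\theta\ell'/\ell}$. Some realization of the sequence causes at least this expected loss.

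That realization has at most $\zeta$ jumps larger than $2\eta$. Freeze the map at the start and after each such jump, until the next one. The result is an admissible environment. Each map moves by at most $2\eta T$, so by (1) the best arms are unchanged. The law of the history moves by $O(\eta T^{3/2})$ in total variation, so the expected loss moves by $o(1)$. Letting $\varepsilon\to0$ and $u\uparrow v(\ell)$ proves (ii).

Finally, (i) and (ii) give
$$2\sqrt{\limsup_\ell v(\ell)}\le\liminf\frac{R(T,\zeta)}{\sqrt{\zeta T}}\le\limsup\frac{R(T,\zeta)}{\sqrt{\zeta T}}\le2\sqrt{\liminf_\ell v(\ell)},$$
which proves (iii). ■

Theorems 1 and 2 cover $\zeta\asymp T^\nu$ for $\nu\in(0,1)$. They also cover $\zeta\sim\lambda T$ as $T\to\infty$ and then $\lambda\to0$. Since $R$ is monotone in $\zeta$ and at most $(1+\bar d)T$, upper bounds of the same orders hold for all $1\le\zeta\le T/2$.

## V. The Value of the Patrol Game: A Sequential Testing Approach

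We now estimate $v$ through a testing problem that has no change points.

### A. Probes

A *probe* for $m$ is a randomized adaptive trip from $a(m)$ that may continue forever, but whose expected cost $C$ under $m$ is finite. Its *power* $p(m')$ is the probability that it never stops under $m'$. For $0\le\eta<\Delta$, define
$$H_\eta(m)=\{m'\in\mathcal M: a(m')\ne a(m),\ |m'_{a(m)}-m_{a(m)}|\le\eta\},$$
$$\kappa_\eta(m)=\inf_{\text{probes}}\frac{C}{\inf_{m'\in H_\eta(m)}p(m')},\qquad \kappa=\lim_{\eta\downarrow0}\ \sup_m\kappa_\eta(m).$$
A ratio with zero denominator is infinite, and $\kappa_\eta(m)=0$ if $H_\eta(m)$ is empty.

By (1) and Lemma 1, an audit of the arms other than $a(m)$, with $g=\Delta$, has power at least $1-\alpha$ on $H_\eta(m)$. Its expected cost is at most a constant $C_\alpha$ independent of $m$ and $\eta$. Thus $\kappa<\infty$. Also, every probe satisfies $p\le\mathbb P(\text{it makes a pull})\le C$. So $\kappa\ge1$ if $\delta=0$.

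### B. Bounds on the value

*Theorem 3 (**Testing bounds on the patrol value**):* The following statements hold:

(i) $v(\ell)\le\kappa$ for every $\ell$, and hence $v\le\kappa$;

(ii) $v\ge\kappa/4$ and $v\ge\frac12\inf_m\kappa_0(m)$.

*Proof:* Let $k>\sup_m\kappa_\eta(m)$. If $H_\eta(m)$ is empty, no slot can be exposed. Otherwise choose a probe whose power on $H_\eta(m)$ is at least $C/k>0$. Conditioning on its making a pull preserves this property and ensures $C\ge1$.

In each slot, launch the probe independently with probability $1/(\ell C)$, until the patrol rings. The expected cost is at most $\ell$. In every slot that could be exposed, the patrol rings with conditional probability at least $1/(\ell k)$. Hence $e(\pi,\omega)\le k$, and (5) holds with $u=k$ and $\varphi=0$. This proves (i).

For (ii), suppose that (5) holds and that $\kappa_\eta(m)>k>0$. Put $A=u+\varphi(m)-\inf\varphi$ and $k'=(1-\alpha)k$. Let $x_t$ be the expected cost of the first $t$ trips of $\pi_m$ under $m$, so that $0=x_0\le\dots\le x_n\le\ell$.

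For $s<t$, form a probe as follows. Simulate the first $s$ trips under $m$, and make trips $s+1,\dots,t$. If the patrol has rung, continue with the audit described above. This probe costs at most
$$C_{st}=x_t-x_s+C_\alpha\ell^{-2}.$$
Its power at $m'\in H_\eta(m)$ is at least $(1-\alpha)q_{st}(m')$. Here $q_{st}(m')$ is the probability of ringing by trip $t$ in the raid that moves from $m$ to $m'$ after slot $s$ and stays there.

Fix $s$, and mix these probes uniformly over the values of $t$ with $C_{st}<k'$, if there are any. Since $\kappa_\eta(m)>k$, a single $m'\in H_\eta(m)$ satisfies $\sum_tq_{st}(m')\le\sum_tC_{st}/k'$, with both sums over these values. Applying (5) to the corresponding raid gives
$$A\ell\ge\sum_{t>s}\Big(1-\frac{C_{st}}{k'}\Big)_+\ge\sum_{t>s}\Big(1-\frac{x_t-x_s}{k'}\Big)_+-\frac{C_\alpha}{k'}.$$
Each term of the last sum is the probability that $x_s$ and $x_t$ lie in the same cell of a uniformly shifted grid of width $k'$. On average, $\ell/k'+1$ cells meet $[0,\ell]$. Summing over $0\le s<n$ and using the Cauchy–Schwarz and Jensen inequalities, we get
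$$A\ell n\ge\frac12\Big(\frac{(n+1)^2}{\ell/k'+1}-(n+1)\Big)-\frac{nC_\alpha}{k'}.$$
Since $n=\ell^2$, this gives $A\ge k'/2-O(1/\ell)$, uniformly in $m$ and $\eta$.

For any $0<k<\kappa$, a suitable $m$ exists, and $A\le2u$. For any $0<k<\inf_m\kappa_0(m)$, every $m$ is suitable, and we can make $A$ arbitrarily close to $u$. Letting $\ell\to\infty$ and then $\alpha\to0$ gives both bounds in (ii). ■

Thus, when $\delta=0$, the limit of $R(T,\zeta)/\sqrt{\zeta T}$ lies between $\sqrt\kappa$ and $2\sqrt\kappa$, and is at least one. In particular, no family with a gap has a rate strictly between $\zeta\log(T/\zeta)$ and $\sqrt{\zeta T}$.

## VI. Illustrations

We first consider the setting of the theorems in [1]. Let $\mathcal M_\Delta$ consist of all vectors in $\mathbb R^N$ with gap at least $\Delta$. This family has $\delta=0$. Let $\mathrm{MST}$ be the length of a minimum spanning tree of the arms.

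*Corollary 1 (**Unstructured arms**):* For $\mathcal M_\Delta$, we have $R(T,\zeta)\sim2\sqrt{v\zeta T}$, and the following statements hold:

(i) $v$ is within absolute constant factors of $N(1+\Delta^{-2})+\mathrm{MST}$;

(ii) if every transition costs $c\ge0$, then $v\to(N-1+cN)/2$ as $\Delta\to\infty$.

*Proof:* Consider the probe that follows a tour of length at most $2\,\mathrm{MST}$ and audits each arm other than $a(m)$ separately, with $g=\Delta$. For $\alpha=1/2$, it has power at least $1/2$ and cost $O(N(1+\Delta^{-2}))+2\,\mathrm{MST}$. This gives the upper bound in (i).

For the lower bound, fix $m$ and write $a=a(m)$. Raising one arm $i\ne a$ to $m_a+\Delta$ gives a map in $H_0(m)$. Suppose that a probe has power at least $p$ against all these maps. It stops almost surely under $m$, and the two laws agree until arm $i$ is pulled. So under $m$ it visits each $i\ne a$ with probability at least $p$.

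Let $N_r$ be the number of components of the graph that joins arms at distance at most $r$. A component not containing $a$ can only be entered by a move longer than $r$. The expected travel is therefore at least $p\int_0^\infty(N_r-1)\,dr=p\,\mathrm{MST}$.

Now take $m=(0,-\Delta,\dots,-\Delta)$, and let $n_i$ count the pulls of arm $i$. By a change of measure, Jensen's inequality and Wald's identity, $1-p\ge\exp(-2\Delta^2\mathbb E_mn_i)$. Hence $\mathbb E_mn_i\ge p/(2\Delta^2)$, and
$$\kappa\ge(N-1)\max\{1,1/(2\Delta^2)\}+\mathrm{MST}.$$
Theorem 3 now gives (i).

In the setting of (ii), the visits and the final return show that $\kappa_0(m)\ge N-1+cN$ for every $m$. Theorem 3(ii) gives the lower bound.

For the upper bound, use the tour probe with $\alpha=2e^{-\Delta^2/32}$, so that $n_0=1$. Its cost is at most $C=(N-1)/(1-\alpha)+cN$. Launch it every $P=\lceil\ell C\rceil$ slots, with a uniformly random phase. This is a patrol. The slots that can be exposed form at most $j(\omega)$ intervals. In each interval, the expected number of exposed slots is at most $P/2+P\alpha/(1-\alpha)$. Taking $\varphi=0$ gives $v\le C\big(\frac12+\frac{\alpha}{1-\alpha}\big)$, which proves (ii). ■

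For $d=0$, the corollary improves the bound of [1, Theorem 1] by a factor of order $\sqrt{N(1+\Delta^{-2})\log(T/\zeta)}$, and shows that nothing further can be gained. It also shows that travel, the concern behind [1, Theorem 2], affects only the constant.

We next consider the example of [1, Section VI]. The arms form a $5\times5$ unit grid, and an event at arm $i$ gives arm $j$ the mean $10e^{-0.3d_{ij}}$, where $d_{ij}$ is the Euclidean distance. For this family, $\delta=10(1-e^{-0.3})$. Two neighboring events form a cycle whose edges both have the maximal weight, so $\gamma=2/\delta^2\approx0.298$. With the $\lfloor\sqrt T\rfloor$ changes used there, Theorem 1 gives
$$R(T,\lfloor\sqrt T\rfloor)\sim\delta^{-2}\sqrt T\log T\approx0.149\,\sqrt T\log T$$
for any fixed travel costs. The bound supplied by [1, Theorem 1] has order $T^{3/4}\sqrt{\log T}$.

## VII. Conclusions

We determined the first-order minimax loss of Gaussian MAB problems with change points, for every family of feature maps with a gap and every travel metric. If changes are visible, the robot should stay and watch, and the loss is asymptotic to $\gamma\zeta\log(T/\zeta)$. If changes can be hidden, it should patrol, and the loss is asymptotic to $2\sqrt{v\zeta T}$.

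Several questions remain open. Our algorithms use the ratio $T/\zeta$, and we do not know whether the same constants are attainable for every family without it. We also give no efficient method for computing optimal patrols. Finally, it would be useful to find the corresponding constants for a team of robots, some of which can watch while the others patrol.
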